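# SAIL: How Long a Cascade Can Be Postponed Without Information Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform can slow the spread of sensitive information without reducing traffic, by moving transmission probability from well-connected users to poorly connected ones. It must learn who is who while the cascade grows. We determine the best delay that any such policy can achieve on a random network with $n$ nodes and minimum degree at least three. The result allows degrees of infinite variance and feedback that depends on the actions taken. For all but countably many baseline transmission probabilities, the optimal cascade time is $(1+o(1))\log n/\log\rho^*$, where $\rho^*$ is the *last* crossing point of a curve defined by a single edge. We propose **SAIL** (**S**low **A**nnealing without **I**nformation **L**oss), which approaches this optimum while conserving the total probability exactly in every slot. On networks with power-law exponent $3-\nu$, noisy readings of $(\text{degree})^\zeta$ have a sharp threshold at $\zeta=\nu/2$. Below it, a slowly growing steady state can exist although no policy can reach it.

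## 1. Introduction

Rumors and leaked content are usually harmful for a limited time, so postponing their cascade can be as good as preventing it. Blocking transmissions achieves this, but it also blocks harmless content. Lu et al. (2018) proposed keeping the total transmission probability out of the sensitive users fixed and steering it towards recipients of low degree. Their algorithm BLAG learns the unknown degrees from noisy trials.

Their analysis concerns regret within one time slot, during which the sensitive set is frozen. Postponement itself is observed in a simulation that sorts recipients by their true degrees. Across slots, however, learning and spreading compete. Each mistake creates new recipients whose degrees are unknown, and faster growth leaves less time to learn about each of them. This leaves the motivating question open: **how long can a cascade be postponed without information loss, when degrees must be learned on the way?**

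We answer it through a function $R(\rho)$. This is the least discounted number of new edges that one edge must produce if it carries its share of the traffic in a cascade growing by a factor $\rho$ per slot. A steady-state calculation suggests that the best growth factor is the smallest $\rho$ with $R(\rho)\le1$. That is false in general. A cascade starts with edges about which nothing has been learned, and it cannot be slowed past *any* $\rho$ with $R(\rho)>1$. We show that this is essentially the only obstruction.

The main results are these:

- **The optimal delay.** We prove an upper bound on the cascade time for all adaptive policies and give an algorithm that matches its leading constant (Theorem 1).
- **A threshold for learning.** On scale-free networks we find how the delay depends on the noise, and the feedback strength below which the cascade outruns every learner (Theorem 2).
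- **No prior is needed.** With Gaussian feedback, the same delay is attainable without knowing the degree distribution (Theorem 3).

## 2. Preliminary

### 2.1 Network Model

We use the configuration model on an even number $n$ of nodes. Nodes have i.i.d. *types* $\theta$, conditioned on an even total degree. A type consists of a degree $D\ge3$ and a mark from a finite set, such as informed or uninformed. Half-edges are paired uniformly at random.

Let $q$ be the type distribution biased by degree. Under $q$, write $K=D-1\ge2$ for the forward degree. The volume $\operatorname{vol}(S)$ of a set is its total degree. "Whp" means with probability tending to one as $n\to\infty$.

The initial sensitive set is $S_0=\{1,\dots,n_0\}$, where $n_0\to\infty$ arbitrarily slowly and $n_0=n^{o(1)}$. The *target edges* at time $t$ join $S_t$ to its complement, and $Z_t$ is their number. Slot $t+1$ has three steps.

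1. Each target edge emits a signal in a Euclidean space. If its destination has type $\theta$, its first signal $Y_1$ has law $Q_0(\cdot\mid\theta)$. Later signals have law $Q(\cdot\mid\theta,\beta)$, where $\beta$ is the probability the edge was given in the previous slot.
2. The controller gives each target edge $e$ a probability $\beta_e$.
3. Each target edge *fires* with probability $\beta_e$. The destinations of fired edges are added to $S_t$ to form $S_{t+1}$.

All draws use independent randomness, and $Q_0,Q$ are arbitrary Borel kernels. The controller sees the signals, the firings and the types of sensitive nodes. It also sees the multigraph of edges with a sensitive endpoint, numbered in order of appearance. It may randomize. Until Theorem 3, it knows $q,Q_0,Q$.

### 2.2 Problem Statement

Fix a baseline probability $p$ and a cap $c$ with $0<p<c\le1$.

**Definition 1.** A controller is *lossless* if in every slot $0\le\beta_e\le c$ and $\sum_e\beta_e=pZ_t$. Its *cascade time* is $T_n=\min\{t:|S_t|\ge n/2\}$.

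The cascade experiment of Lu et al. uses these dynamics with $c=2p$. Their trials measure pairs of edges. We model feedback per edge, which is what such a trial gives when the other degree in the pair is known.

**Assumption.** For some $r\in(1,2]$, a node's degree satisfies $\mathbb E D^r<\infty$, and under $q$ we have $\mathbb E[K^r\mid Y_1]<\infty$ almost surely.

The second condition holds for every kernel if $\mathbb EK^r<\infty$. It holds for every degree law if $Y_1$ is a positive power of $K$ plus Gaussian noise. Call a set $A$ of signals *safe* if $\mathbb E[K^r;Y_1\in A]<\infty$. By the Assumption, there are safe sets of probability arbitrarily close to one.

## 3. Problem Formulation

### 3.1 Mapping the Diffusion Problem onto One Edge

Consider one edge whose destination has type $\theta\sim q$. A *strategy* $\pi$ chooses $\beta_1,\beta_2,\ldots\in[0,c]$ from this edge's own history, possibly at random. Let $\tau\in\{1,2,\dots,\infty\}$ be the step at which the edge fires. For $z=1/\rho\in(0,1)$, put

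$$x_\pi(z)=\mathbb E z^\tau,\qquad y_\pi(z)=\mathbb E[Kz^\tau],\qquad \chi_\beta(z)=\frac{\beta z}{1-z+\beta z}.$$

Thus $\chi_\beta$ is the value of $x$ for the constant strategy $\beta$. Summing a geometric series gives

$$U_\pi(z):=\mathbb E\sum_{a\le\tau}z^a(\beta_a-p)=\frac{1-z+pz}{1-z}\,\bigl(x_\pi(z)-\chi_p(z)\bigr).\tag{1}$$

A *steady state* with growth factor $\rho$ is a strategy with $y_\pi(z)=1$ and $x_\pi(z)=\chi_p(z)$. The first equation is the Euler–Lotka equation for growth at rate $\rho$. By (1), the second says that traffic is conserved.

### 3.2 The Critical Growth Factor

**Definition 2.** Let

$$R(\rho)=\inf\{y_\pi(1/\rho):x_\pi(1/\rho)\ge\chi_p(1/\rho)\},$$

$$\rho_-=\sup\{\rho>1:R(\rho)>1\},\qquad \rho_+=\sup\{\rho>1:R(\rho)\ge1\}.$$

When $\rho_-=\rho_+$, we write $\rho^*$ for the common value.

**Lemma 1.** We have $1+p\le\rho_-\le\rho_+<\infty$. For fixed $q,Q_0,Q,c$, the equality $\rho_-=\rho_+$ holds for all but countably many $p$. For each $z$, the function $G(x)=\inf\{y_\pi(z):x_\pi(z)\ge x\}$ is convex, nondecreasing, and finite near $\chi_p(z)$.

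All lemmas are proved in the Appendix.

## 4. Algorithm

Fix a desired growth factor $\rho_1>\rho_+$. SAIL starts with a strategy that needs almost no learning and moves gradually to more patient ones.

### 4.1 Annealing Path

Put $p'=(p+c)/2$. Choose $\varepsilon_0>0$ such that $p'(1-5\varepsilon_0)>p$ and $(1-\varepsilon_0)\chi_{p'}>\chi_p$ on $(0,1/(1+p)]$.

The starting strategy $\pi_0$ uses $p'$ for $H_0$ steps if $Y_1$ lies in a safe set $A_0$. Otherwise, and afterwards, it uses zero. We take $A_0$ and $H_0$ large enough that $\mathbb P(\tau<\infty)\ge1-\varepsilon_0$.

A strategy is *tame* with horizon $H$ if it uses zero when $Y_1$ is outside some safe set, uses zero after step $H$, and has $\mathbb P(\tau=a)>0$ for each $a\le H$. For a mixture of tame strategies with weight vector $w$, define $\rho(w)$ by $y_w(1/\rho(w))=1$, and put

$$x(w)=x_w(1/\rho(w)),\qquad g(w)=1+p\bigl(1/x(w)-1\bigr).$$

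Note that $g(w)<\rho(w)$ is equivalent to $x(w)>\chi_p(1/\rho(w))$.

**Lemma 2.** There are tame strategies $\pi_0,\dots,\pi_J$ and a continuous path of strictly positive weight vectors from $w^{\rm start}$ to $w^{\rm end}$ such that

$$w^{\rm start}_0>1-\varepsilon_0,\qquad g(w)<\rho(w)\ \text{ along the path},\qquad g(w^{\rm end})<\rho_1.$$

Let $A$ be the union of their safe sets, and let $H_j$ be their horizons.

### 4.2 Annealing Schedule

SAIL keeps one queue for each pair $(j,a)$ with $a\le H_j$. Under $\pi_j$, define

$$\mathbf f_{j,a}=\mathbb P(\tau=a\mid\tau\ge a),\qquad \mathbf k_{j,a}=\mathbb E[K\mathbf 1_{\tau=a}\mid\tau\ge a].$$

The mean effect of advancing every queued edge by one step is the matrix $M(w)$ given by

$$(M(w)X)_{j,1}=w_j\,\mathbf k\cdot X,\qquad (M(w)X)_{j,a+1}=(1-\mathbf f_{j,a})X_{j,a}.$$

This matrix is irreducible and has a positive diagonal entry, so it is primitive. Substitution shows that its Perron eigenvalue is $\rho(w)$, with eigenvector

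$$\mathbf v(w)_{j,a}\propto w_j\,\mathbb P_{\pi_j}(\tau\ge a)\,\rho(w)^{-a}.$$

We normalize $\mathbf v(w)$ in the $\ell^1$ norm $|\cdot|$. It satisfies

$$\mathbf f\cdot\mathbf v(w)=x(w)\;\mathbf k\cdot\mathbf v(w).\tag{2}$$

**Lemma 3.** For each $\varepsilon>0$ there are $d$ and $\delta\in(0,\varepsilon)$ with the following property. Let $w$ lie on the path, and let $X_0\ne0,X_1,\dots,X_d$ be nonnegative vectors with

$$\bigl|X_{t+1}-\bigl((1-\phi_t)I+\phi_tM(w)\bigr)X_t\bigr|\le\delta|X_t|,\qquad \phi_t\in[p/2,1].$$

Then $X_d/|X_d|$ is within $\varepsilon$ of $\mathbf v(w)$.

We take $\varepsilon$ small compared with the margins in Lemma 2. The schedule has $w_t=w^{\rm start}$ for $t\le d$. It then moves along the path slowly enough that $\|M(w_s)-M(w_t)\|\le\delta/2$ whenever $|s-t|\le d$. After a number of slots independent of $n$, it stays at $w^{\rm end}$.

### 4.3 The Lossless Controller

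**Algorithm 1: SAIL, slot $t+1$.**

1. Give each target edge created at time $t$ an independent label $j\sim w_t$. Append these edges to their queues $(j,1)$ in order of creation. The *record* of an edge starts with its first signal.
2. Each queued edge *requests* the probability that its strategy prescribes for its record.
3. Give the edge in position $i$ of a queue of length $l$ the key $i/l$. Grant requests in increasing order of key until the total reaches $pZ_t$. Reduce the last grant so that the total is exact, and call that edge *cut*. All other target edges get zero.
4. An uncut served edge that does not fire adds its next signal to its record. It moves from $(j,a)$ to the back of $(j,a+1)$, preserving order, or retires if $a=H_j$. The cut edge retires. Retired edges get zero from then on.
5. Unserved edges keep their places and requests, and discard their next signal. Edges that cease to be target edges are deleted.

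If the requests sum to less than $pZ_t$, the slot *fails*, and SAIL uses $\beta\equiv p$ from that slot on. SAIL is therefore always lossless.

### 4.4 Complexity

The strategies and the schedule are chosen offline and do not depend on $n$. A slot merges a constant number of queues, so it takes $O(Z_t)$ operations and strategy evaluations.

## 5. Delay Analysis

**Theorem 1.** Let $\epsilon>0$.

(a) For a suitable $\rho_1$, SAIL satisfies $T_n\ge(1-\epsilon)\log n/\log\rho_+$ whp.

(b) Every sequence of lossless controllers satisfies $T_n\le(1+\epsilon)\log n/\log\rho_-$ whp. This remains true if $\sum_e\beta_e\ge pZ_t$ is allowed.

In particular, for all but countably many $p$, the optimal cascade time is $(1+o(1))\log n/\log\rho^*$.

### 5.1 Exposing the Network

Condition on the node types, and let $\ell$ be the total degree. Whenever nodes turn sensitive, we pair their unpaired half-edges one at a time. The $i$-th pairing creates edge $i$, whose *destination* is the owner of the chosen partner. Let $b_t$ be the number of edges created at time $t$, and put $B_t=b_0+\dots+b_t$. Then $n_0\le B_t\le\operatorname{vol}(S_t)$.

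For the $i$-th pairing, draw a half-edge uniformly from all $\ell$. Couple the type of its owner optimally with an *ideal type* $\theta_i\sim q$, independently over $i$. If the half-edge is unavailable, redraw uniformly from the available ones.

A node is *discovered* if it is a seed or an endpoint of an earlier edge. Edge $i$ is *regular* if the owner in the first draw is undiscovered and has type $\theta_i$. Irregular edges get their signals and firings from a separate source of randomness.

**Lemma 4.** For $\alpha<1$ and a safe set $A$, there is $\kappa>0$ such that, under any controller, whp the following holds for all $m\le n^\alpha$. At most $mn^{-\kappa}$ of the first $m$ edges are irregular. Among these, the ones with first signal in $A$ have destinations of total degree at most $mn^{-\kappa}$.

A regular edge is *clean* at time $t$ if no irregular edge created by then has the same destination. At most $2B_tn^{-\kappa}$ edges are not clean. A clean edge remains a target edge until it fires, and its destination then creates exactly $K_i$ edges.

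Below, all $o(\cdot)$ terms are uniform in $t$ on a single event of probability $1-o(1)$.

### 5.2 Delay Achieved by SAIL

Let $X_t$ be the vector of queue lengths after step 1 of slot $t+1$.

**Lemma 5.** Fix $\alpha<1$. Whp the following holds whenever $B_t\le n^\alpha$ and slots $1,\dots,t$ have not failed.

(i) We have $Z_t\ge(1/2-o(1))B_t$, and the requests in slot $t+1$ sum to $\mathbf f\cdot X_t+o(Z_t)$.

(ii) If $t\le d$, slot $t+1$ does not fail.

(iii) If slot $t+1$ does not fail, then $B_{t+1}=O(B_t)$ and $pZ_t\le|X_t|\le Z_t$. Moreover, for some $\phi\in[p/2,1]$,

$$pZ_t=\phi\,\mathbf f\cdot X_t+o(Z_t),\tag{3}$$

$$X_{t+1}=\bigl((1-\phi)I+\phi M(w_{t+1})\bigr)X_t+o(Z_t),\tag{4}$$

$$Z_{t+1}=Z_t+\phi\,(\mathbf k-\mathbf f)\cdot X_t+o(Z_t).\tag{5}$$

**Proof of Theorem 1(a).** We show by induction that no slot fails while $B_t\le n^\alpha$. Lemma 5(ii) covers slots $1,\dots,d+1$.

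Suppose $t\ge d$ and slots $1,\dots,t+1$ have not failed. By (4), the choice of schedule and Lemma 3, the vector $X_t/|X_t|$ is within $\varepsilon$ of $\mathbf v(w_t)$. Equations (2)–(5) give

$$Z_{t+1}=\bigl(g(w_t)+O(\varepsilon)\bigr)Z_t,$$

$$\mathbf f\cdot X_{t+1}=\bigl(1-\phi+\phi\rho(w_t)\bigr)\mathbf f\cdot X_t+O(\varepsilon)Z_t\ \ge\ \bigl(\rho(w_t)-O(\varepsilon)\bigr)pZ_t.$$

The implied constants do not depend on $\varepsilon$, and $\rho(w)-g(w)$ is bounded away from zero on the path. So for small $\varepsilon$ the requests in slot $t+2$ exceed $pZ_{t+1}$. This completes the induction.

Once $w_t=w^{\rm end}$, the first display gives $Z_{t+1}\le\rho_1Z_t$. Also $B_0=O(n_0)$ whp. Hence $B_t=O(n_0\rho_1^t)$ up to and including the first time that $B_t>n^\alpha$. Since $|S_t|\le n_0+B_t$, we obtain

$$T_n\ge(\alpha-o(1))\log n/\log\rho_1.$$

Take $\alpha$ close to $1$ and $\rho_1$ close to $\rho_+$. $\blacksquare$

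### 5.3 Optimality of the Derived Delay

Fix $\rho$ with $R(\rho)>1$, and let $z=1/\rho$. We give each edge the bounded score

$$\xi=\sum_{a=1}^{H\wedge\tau}z^a\Bigl[(K\wedge L)\mathbf 1_{\tau=a}-\lambda(\beta_a-p)\Bigr].$$

**Lemma 6.** There are $\lambda\ge0$, $\eta>0$ and integers $L,H$ such that $\lambda z^H/(1-z)\le\eta/4$ and every strategy has $\mathbb E\xi\ge1+\eta$.

Now fix any controller. Attach to edge $i$ an *ideal edge* of type $\theta_i$. While edge $i$ is a regular target edge, the two share their probabilities, signals and firing. At all other times after its creation, the ideal edge is run with $\beta=0$. Let $\xi_i$ be its score.

**Lemma 7.** Fix $\alpha<1$ and $\varepsilon>0$. Whp, for every $t\le n-H$ with $B_{t+H}\le n^\alpha$,

$$\sum_{i\text{ created at time }t}\xi_i\ \ge\ (1+\eta)b_t-\varepsilon B_{t+H}.$$

**Proof of Theorem 1(b).** Put $W_T=\sum_{t\le T}z^tb_t$, and note that $\sum_{t\le T}z^tB_t\le W_T/(1-z)$. Suppose $H\le T\le n-H$ and $B_{T+H}\le n^\alpha$. Define

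$$\Xi=\sum_{t\le T}z^t\sum_{i\text{ created at time }t}\xi_i.$$

Lemma 7 with $\varepsilon=\eta z^H(1-z)/4$ gives

$$\Xi\ge(1+\eta)W_T-\tfrac\eta4W_{T+H}.\tag{6}$$

For an upper bound, group the terms of $\Xi$ by the slot $s=t+a$. Consider first a slot $s\le T$.

- The terms $K\wedge L$ sum to at most $b_s+o(B_s)$, because each clean edge that fires creates $K$ edges.
- The sum of $\beta-p$ over all ideal edges present and unfired at the start of the slot is at least $-o(B_s)$. Indeed, the sum over real target edges is nonnegative, and the two sums agree on clean edges.
- Omitting the ideal edges of age greater than $H$ lowers that sum by at most $B_{s-H-1}$, where $B_u=0$ for $u<0$.

So slot $s$ contributes at most $z^s\bigl(b_s+\lambda B_{s-H-1}+o(B_s)\bigr)$. The terms with $s>T$ are bounded and come from edges created after time $T-H$. Therefore, for a constant $C$ and large $n$,

$$\Xi\le(1+\tfrac\eta2)W_T+C(W_T-W_{T-H}).\tag{7}$$

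Combining (6) and (7),

$$\tfrac\eta4W_T\le(C+\tfrac\eta4)(W_{T+H}-W_{T-H})\le(C+\tfrac\eta4)z^{T-H}n^\alpha.$$

As $W_T\ge1$, this forces $\rho^T=O(n^\alpha)$. Thus whp $\operatorname{vol}(S_t)>n^\alpha$ by time $\alpha\log n/\log\rho+O(1)$.

To finish, we use a theorem of Gkantsidis, Mihail and Saberi (2003). In a configuration model with minimum degree at least three and total degree $O(n)$, whp every set $S$ has at least $h_0\min\{\operatorname{vol}S,\operatorname{vol}S^c\}$ boundary edges, for a constant $h_0>0$.

While $|S_t|<n/2$, this gives $Z_t\ge h_1\operatorname{vol}(S_t)$, with $h_1>0$ independent of $\alpha$. By Chernoff's bound, at least $pZ_t/2$ edges fire in each remaining slot, except with probability $e^{-\Omega(n^\alpha)}$. The volume grows by at least the number of fired edges, hence by a factor $1+ph_1/2$. So $O((1-\alpha)\log n+1)$ further slots suffice. Take $\alpha$ close to $1$ and $\rho$ close to $\rho_-$. $\blacksquare$

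## 6. Results on Informed and Uninformed Networks

### 6.1 Known Degrees

Suppose $Y_1$ reveals $K$, and let $F^{-1}$ be the quantile function of $K$. Each value $\mathbb E[z^\tau\mid K=k]$ can be chosen freely in $[0,\chi_c]$, and it is cheapest to use the lowest degrees first. Hence

$$R(\rho)=\chi_c\int_0^{\chi_p/\chi_c}F^{-1}(u)\,du,\qquad \chi_\beta=\frac{\beta}{\rho-1+\beta}.$$

This is continuous and strictly decreasing in $\rho$. So for every $p$, the factor $\rho^*$ exists and is the unique root of $R(\rho)=1$.

### 6.2 Noisy Degrees on Scale-Free Networks

Let $c=1$ and $\mathbb P(D=j)\asymp j^{-(3-\nu)}$ for $j\ge3$, where $0\le\nu<1$. Let every signal be

$$Y=K^\zeta+\sigma N,\qquad N\sim\mathcal N(0,1),\quad\zeta>0.\tag{8}$$

The linear feedback of Lu et al. corresponds to $\zeta=1$. A smaller $\zeta$ describes activity that grows sublinearly with degree.

Put $h=p\sigma^2$. This is the noise variance after averaging over the $1/p$ slots that a spontaneous transmission takes. Write $\rho_\pm=1+p(\omega_\pm-1)$, so that $\omega_\pm$ is the forward degree of a regular network whose uncontrolled cascade has the same speed.

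**Theorem 2.** Fix $h$, and let $p$ be sufficiently small. The following hold with constants independent of $h$ and $p$.

(a) If $\zeta>\nu/2$ and $h\ge2$, then

$$\omega_\pm\asymp\Bigl(\frac h{\log^2h}\Bigr)^{\nu/(2\zeta-\nu)}\ \text{ for }\nu>0,\qquad \omega_\pm\asymp\log h\ \text{ for }\nu=0.$$

(b) If $\zeta=\nu/2$ and $h\ge2$, then $\log\omega_\pm\asymp\sqrt h$.

(c) If $\zeta<\nu/2$, then $\omega_-\ge1/p$ for every $h>0$. Nevertheless, there is a constant $\omega_1$ such that, for $h\le1/\omega_1$, a steady state with growth factor $1+p(\omega_1-1)$ exists.

In (a) and (b), the optimal delay has order $\log n/(p\,\omega_\pm)$. In (c), every lossless controller suffers a cascade within $(1+o(1))\log n/\log(2-p)$ slots, however small $p$ is. The steady-state calculation then overestimates the delay by a factor of order at least $1/p$.

The proof rests on a two-sided estimate of $R$. Let $\mu(L)=L^\nu$ for $\nu>0$, and $\mu(L)=\log L$ for $\nu=0$.

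**Lemma 8.** Let $\rho=1+p(\omega-1)$, $\gamma=\log\rho$ and $\Lambda=\log(2\omega/\rho)$. There is a constant $\omega_0$ such that, whenever $\min\{\omega,1/p\}\ge\omega_0$,

$$R(\rho)\asymp\frac{\mu(L)}\omega,\qquad L=\max\Bigl\{2,\Bigl(\frac{\sigma^2}{\Lambda(1+\Lambda/\gamma)}\Bigr)^{1/(2\zeta)}\Bigr\}.$$

**Proof of Theorem 2.** We have $\Lambda=\log\min\{\omega,1/p\}+O(1)$ and $\gamma\le p\omega$. On the range $\omega_0\le\omega\le1/p$ we also have $\gamma\asymp p\omega$, so

$$L^{2\zeta}\asymp\max\{1,h\omega/\log^2\omega\}.$$

For $\omega>1/p$ we have $L^{2\zeta}=O\bigl(1+h\omega/\log^2(1/p)\bigr)$. In cases (a) and (b), this gives $R<1$ for all $\omega>1/p$ once $p$ is small.

Put $\vartheta=\nu/(2\zeta)$. On $\omega_0\le\omega\le1/p$, Lemma 8 reads

$$R\asymp\frac1\omega+\frac{h^\vartheta\omega^{\vartheta-1}}{\log^{2\vartheta}\omega}\quad(\nu>0),\qquad R\asymp\frac{\log(2+h\omega/\log^2\omega)}\omega\quad(\nu=0).$$

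If $\vartheta<1$, then $R<1$ for all $\omega$ above a large multiple of the value in (a), and $R>1$ at a small multiple of it. If that small multiple is below $\omega_0$, the lower bound follows from $\omega_-\ge2$ instead. If $\vartheta=1$, the same argument compares $\log\omega$ with $\sqrt h$.

If $\vartheta>1$, the value of $R$ at $\omega=1/p$ tends to infinity as $p\to0$. Hence $\omega_-\ge1/p$.

At a large constant $\omega_1$ with $h\le1/\omega_1$, we have $R=O(1/\omega_1)<1$. So some strategy has $x\ge\chi_p$ and $y<1$. Since $\mathbb EK=\infty$, using $p'$ on a large safe set gives $x\ge\chi_p$ with $y$ finite and arbitrarily large. Mix each of these with the zero strategy to get $x=\chi_p$, and then mix the two to get $y=1$. This is the required steady state. $\blacksquare$

### 6.3 Unknown Degree Distribution

**Theorem 3.** Fix $p,c,\epsilon$ and the feedback (8). One lossless controller achieves $T_n\ge(1-\epsilon)\log n/\log\rho^*$ whp for every degree law that satisfies the Assumption and has $\rho_-=\rho_+$.

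**Proof.** For such a law $q$, choose $\rho\le\rho^*<\rho_1$ with $R(\rho)>1$ and $\log\rho>(1-\epsilon)\log\rho_1$. Design SAIL for $\rho_1$, using safe sets of the form $\{Y_1\le u\}$.

The function $k\mapsto k\,\mathbb P(k^\zeta+\sigma N\le u)$ is bounded. Hence $\mathbf f$, $\mathbf k$ and $M(w)$ are continuous in $q$ under total variation. The conditions on the design can be taken to be strict inequalities on compact sets, and the constants of Lemma 3 are uniform over nearby matrices. So the same design works on a ball around $q$.

The score in Lemma 6 is bounded, so $\mathbb E\xi\ge1+\eta/2$ for all strategies on a smaller ball. There $y_\pi-\lambda U_\pi\ge1+\eta/4$, which gives $R(\rho)>1$. The design therefore meets the claimed bound on some ball of radius $3r_q$.

By separability, countably many balls $\mathcal B(q_i,r_i)$ cover all the laws in question. In the first slot, the controller fits a mixture of the form (8) to the signals by approximately minimizing Kolmogorov distance. By Lemma 4, all but a vanishing fraction of these signals come from an i.i.d. sample of growing size. Gaussian convolution can be inverted on characteristic functions, and the support is discrete. So the fitted law $\hat q$ converges to $q$ in total variation, in probability.

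The controller uses the first design $i$ with $\hat q\in\mathcal B(q_i,2r_i)$, or $\beta\equiv p$ if there is none. Whp this index is bounded and $q\in\mathcal B(q_i,3r_i)$. A union bound over these finitely many designs completes the proof. $\blacksquare$

## 7. Related Works

Lu et al. (2018) introduced the conservation constraint together with its bandit formulation. Wu et al. (2021) developed it as a constrained minimization on fully known and semi-known networks. To our knowledge, the optimal cascade time was not previously known, even with exact degrees.

Adriaans and Komjáthy (2018) determine uncontrolled passage times in scale-free configuration models. Komjáthy, Lapinskas and Lengler (2020) show that penalizing transmission to hubs can stop explosion. Their penalties use known weights and do not conserve traffic. Hoffmann and Caramanis (2018) study curing when infection states are uncertain, and Sridhar and Ghosh (2026) identify hubs by observing an epidemic.

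Mannor and Xu (2012) and Calvez, Gabriel and Gaubert (2014) maximize the growth of controlled populations with finitely many observed types. Pricing a shared constraint to obtain a one-arm problem is due to Whittle (1988), and bandits whose arms reproduce go back to Weiss (1988). For a fixed population, Weber and Weiss (1990), Hong et al. (2023) and Yan (2024) give conditions under which the best steady state is attainable. Theorem 2(c) shows that reproduction can make it unattainable by an unbounded margin.

Our test over all larger growth factors resembles the eigenvalue tests of Aubin, Frankowska and Olech (1986) for finite-dimensional convex processes. The exploration coupling and the Gaussian change of measure are standard tools.

## 8. Conclusion

We determined how long a lossless controller can postpone a cascade while learning degrees, and gave an algorithm that approaches this limit. The limit is set by the fastest growth rate at which learning cannot keep up, even when slower steady states exist. At the countably many exceptional values of $p$, we prove only the two bounds of Theorem 1. Bounded seed sets, degrees below three and correlated degrees, as in preferential attachment, are not covered.

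## Appendix

**Proof of Lemma 1.** Mixing strategies shows that $G$ is convex, and it is nondecreasing by definition. Using $c$ on a safe set $A$ gives $x=\mathbb P(Y_1\in A)\chi_c$ and $y\le z\,\mathbb E[K;Y_1\in A]$. So $G$ is finite below $\chi_c$, which exceeds $\chi_p$.

As $z\to0$, we have $\chi_p/\chi_c\to p/c<1$. The same strategy then shows $R(\rho)\to0$, so $\rho_+<\infty$. Since $K\ge2$, we have $R(\rho)\ge2\chi_p>1$ for $\rho<1+p$.

For $p_1<p_2$, mixing with the zero strategy gives $R_{p_1}\le(\chi_{p_1}/\chi_{p_2})R_{p_2}$. Hence $\rho_+(p_1)\le\rho_-(p_2)$. The open intervals $(\rho_-(p),\rho_+(p))$ are therefore disjoint, so only countably many are nonempty. $\blacksquare$

**Proof of Lemma 2.** The strategy $\pi_0$ is tame. For $z\le1/(1+p)$,

$$x_{\pi_0}=\mathbb P(Y_1\in A_0)\bigl(1-((1-p')z)^{H_0}\bigr)\chi_{p'}\ge(1-\varepsilon_0)\chi_{p'}>\chi_p.$$

At $z=1/(1+p)$ we have $\chi_p=1/2$, so $y_{\pi_0}>1$. The root $z_0$ of $y_{\pi_0}=1$ is therefore below $1/(1+p)$. So is $z_1=1/\rho_1$. If $z_0\ge z_1$, take $J=0$ and the constant path.

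Otherwise, $R(1/z)<1$ for each $z\in[z_0,z_1]$. By continuity of $G$, some strategy has $x>\chi_p$ and $y<1$ at $z$. Restrict it to a large safe set and a long horizon. Then mix in a small amount of the strategy that uses $p'$ on $A_0$ up to that horizon. The result is tame and keeps both strict inequalities, which also hold in a neighborhood of $z$.

Compactness and a partition of unity give $\pi_1,\dots,\pi_J$ and a continuous mixture $u(z)$ of them with $x_{u(z)}(z)>\chi_p(z)$ and $y_{u(z)}(z)<1$ on $[z_0,z_1]$. Mix $u(z)$ with $\pi_0$, giving $\pi_0$ the weight

$$\frac{1-y_{u(z)}(z)}{y_{\pi_0}(z)-y_{u(z)}(z)}\in(0,1].$$

The resulting path starts at $\pi_0$ and satisfies $g(w)<\rho(w)=1/z$. A small perturbation towards the uniform weight vector makes all weights positive and preserves the strict inequalities. $\blacksquare$

**Proof of Lemma 3.** First take $\delta=0$. Each matrix $(1-\phi)I+\phi M(w)$ has eigenvector $\mathbf v(w)$ and dominates $(p/2)M(w)$. By primitivity and compactness, products of some fixed length have all entries in a fixed compact subset of $(0,\infty)$.

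Such matrices map the nonzero nonnegative vectors into a set of bounded Hilbert diameter. They also contract Hilbert's projective metric by a uniform factor below one (Birkhoff 1957). So some $d$ gives accuracy $\varepsilon/2$.

For this $d$, the ratios $|X_t|/|X_0|$ are bounded above and below. Errors of relative size $\delta$ change $X_d$ by $O(\delta|X_0|)$, so a small $\delta$ gives accuracy $\varepsilon$. $\blacksquare$

**Proof of Lemma 4.** An even total degree has probability at least $1/2$, so conditioning on it preserves whp statements. Let $q_n$ be the type law of the owner of a uniform half-edge. By the law of large numbers, whp

$$\sum_vD_v^r=O(n),\qquad \mathbb E_{q_n}\bigl[K^rQ_0(A\mid\theta)\bigr]=O(1).$$

Consider the degree-weighted $\ell^1$ error of the empirical type frequencies. Splitting at degree $n^{1/6}$ bounds its expectation by $O(n^{-1/6}+n^{-(r-1)/6})$. So whp $q_n$ is within a negative power of $n$ of $q$ in total variation. Fix node types with these properties.

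During the first $n^\alpha$ pairings, at most $2n^\alpha$ nodes are discovered. By Hölder's inequality their volume is $O(n^{1/r+\alpha(1-1/r)})$. Each edge is thus irregular with conditional probability at most $n^{-\kappa'}$, for some $\kappa'>0$.

The conditional law of the type of its destination is at most $2q_n$. By Hölder's inequality again, its expected contribution to the degree sum in the statement is $O(n^{-\kappa'(1-1/r)})$. Apply Markov's inequality at the $O(\log n)$ dyadic values of $m$, with $\kappa=\kappa'(1-1/r)/2$. $\blacksquare$

**Proof of Lemma 5.** *Sampling in advance.* Draw a label for every edge $i$ before drawing $\theta_i$. Then sample a complete run of the labelled strategy on type $\theta_i$. A regular edge reads its first signal, its requests and the outcomes of its uncut served steps from this run. All other outcomes use fresh randomness. This gives the correct law, because the kernels depend only on the type and the probability just used.

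For each $(j,a)$, list the runs with label $j$ and $\tau\ge a$ in order of creation. Each list is i.i.d., with a law independent of $n$. The request $\beta_a$, the indicator $\mathbf 1_{\tau=a}$ and the product $K\mathbf 1_{\tau=a}$ have means $\mathbf f_{j,a}$, $\mathbf f_{j,a}$ and $\mathbf k_{j,a}$.

By the strong law, whp the following hold for all $m\ge n_0$.

- Over any interval within the first $m$ entries of a list, these three sums differ from their means by $o(m)$.
- $\sum_{i\le m}K_i^r\mathbf 1_{Y_{i,1}\in A}=O(m)$.

By Azuma's inequality, label counts over intervals in $[1,m]$ are also within $o(m)$ of the sums of their conditional probabilities.

*Exceptional edges.* Call an edge *good* if it is clean and has never been cut. We argue by induction on $t$, adding the hypothesis $Z_t\ge n_0(1+p/2)^t$. It holds at $t=0$ because $B_0\ge3n_0/2$, and it gives $t+1=o(B_t)$.

Unless the slot fails, only edges with first signal in $A$ can fire. So $B_{t+1}=O(B_t)$, by the moment bound above and Lemma 4. Apply Lemma 4 with an exponent in $(\alpha,1)$. Only $o(B_t)$ edges are not good at time $t$, and the same holds at time $t+1$ if the slot does not fail. By Hölder's inequality and Lemma 4, those with first signal in $A$ have total ideal and real degree $o(B_t)$.

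*Queue sums.* Good edges enter and leave each queue in list order, by induction on $a$. So the good edges in any front segment of a queue are exactly the good entries of an interval of its list. Up to $o(B_t)$, a front segment of length $l$ therefore requests $l\,\mathbf f_{j,a}$. If served, it produces $l\,\mathbf f_{j,a}$ firings and $l\,\mathbf k_{j,a}$ new edges, with the same error.

Each good edge that has fired created at least two edges, so there are at most $B_t/2$ of them. All other good edges are target edges. This proves (i).

For $t\le d$, all labels were drawn from $w^{\rm start}$. All but $(2\varepsilon_0+o(1))B_t$ edges are then good, have label $0$, and have $\tau<\infty$ in their run. Every target edge of this kind requests $p'$. The requests sum to at least $p'(1-4\varepsilon_0-o(1))Z_t>pZ_t$, which proves (ii).

For (iii), requests are at most one, so $pZ_t\le|X_t|\le Z_t$. Let $\phi$ be the key of the cut edge. Queue $(j,a)$ has a front segment of length $\phi(X_t)_{j,a}+O(1)$ served. The segment estimates and label counts give (3)–(5). Equation (3) gives $\phi\ge p-o(1)$. Since $\mathbf k\ge2\mathbf f$, equations (3) and (5) give $Z_{t+1}\ge(1+p-o(1))Z_t$, which closes the induction. $\blacksquare$

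**Proof of Lemma 6.** Take a nonnegative subgradient of $G$ at $\chi_p$. By (1), there is $\lambda\ge0$ with $y_\pi-\lambda U_\pi\ge R(\rho)$ for every $\pi$.

Given $\pi$ and a safe set $A$, let $\pi'$ follow $\pi$ if $Y_1\in A$ and use zero otherwise. Then

$$y_{\pi'}\le\mathbb E_\pi[(K\wedge L)z^\tau]+\mathbb E[(K-L)^+;Y_1\in A],\qquad x_{\pi'}\ge x_\pi-\mathbb P(Y_1\notin A).$$

Put $\eta=(R(\rho)-1)/3$ and apply the subgradient inequality to $\pi'$. Choosing first $A$ and then $L$ large gives

$$\mathbb E_\pi[(K\wedge L)z^\tau]-\lambda U_\pi\ge1+2\eta\quad\text{for all }\pi.$$

The steps after $H$ contribute at most $(L+\lambda)z^H/(1-z)$, which is at most $\eta/4$ for large $H$. $\blacksquare$

**Proof of Lemma 7.** *Concentration.* Consider any procedure that operates $m$ independent ideal edges, each for $H$ steps or until it fires. It may interleave the steps adaptively and use private randomness. It sees the type of an edge when that edge fires.

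Given everything observed, the types remain independent, and the posterior of each depends only on that edge's history. For a history $\mathfrak h$ of one edge, let $V(\mathfrak h)$ be the infimum over continuations of its conditional expected score. This function is bounded and universally measurable, and it satisfies the finite-horizon Bellman equation (Bertsekas and Shreve 1978, Chapters 8 and 10). By Lemma 6, $V(\emptyset)\ge1+\eta$.

For a fixed interval $\mathcal I\subseteq[1,m]$, the sum $\sum_{i\in\mathcal I}V(\mathfrak h_i)$ is therefore a submartingale with at most $(H+1)m$ bounded increments. Its final value is $\sum_{i\in\mathcal I}\xi_i$. Azuma's inequality gives

$$\mathbb P\Bigl(\sum_{i\in\mathcal I}\xi_i<(1+\eta)|\mathcal I|-\varepsilon m\Bigr)\le e^{-c_1\varepsilon^2m}\tag{9}$$

for a constant $c_1>0$.

*Replaying the network.* The real controller may also learn from cycles, so (9) does not apply to it directly. An *advice string* lists at most $mn^{-\kappa}$ indices in $[1,m]$ as irregular. For each, it gives the type of the destination and that node's number in order of discovery. Since $\ell=O(n)$ whp, there are at most $\exp(5mn^{-\kappa}\log n)$ advice strings.

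For fixed node types and fixed advice, a procedure of the above kind can replay the controller. It uses ideal edge $i$ for a regular edge $i$, and it simulates irregular edges privately. When a node turns sensitive, its type is known either from the ideal firing or from the advice.

The replay stops when it needs edge $m+1$, meets an inconsistency, or completes slot $n$. It then finishes all ideal edges with $\beta=0$. If $m=B_{t+H}$ and the advice is true, the replay agrees with the real process through slot $t+H$. It therefore reproduces the scores of the edges created at time $t$, and these edges form an interval.

By Lemma 4, the true advice is whp among those counted. Summing (9) over $m$, intervals and advice strings bounds the remaining failure probability by

$$\sum_{m\ge n_0}m^2\exp\bigl(5mn^{-\kappa}\log n-c_1\varepsilon^2m\bigr)=o(1).\qquad\blacksquare$$

**Proof of Lemma 8.** Here $\chi_p=1/\omega$, and $\Lambda\ge\log\omega_0$ is large. With $q_k=\mathbb P(K=k)\asymp k^{\nu-2}$, we have $\sum_{k\le L}kq_k\asymp\mu(L)$. For a strategy, write $x_k=\mathbb E[\rho^{-\tau}\mid K=k]$.

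*Upper bound.* Put $s=1+\lfloor\Lambda/(4\gamma)\rfloor$ and $u=\sqrt\Lambda/2$. Fire at step $s$ if

$$\sum_{a\le s}(Y_a-2^\zeta)\le-u\sigma\sqrt s,$$

and otherwise never fire. With $\Phi$ the standard normal distribution function, for large $\Lambda$,

$$x\ge q_2\rho^{-s}\Phi(-u)\ge q_2\rho^{-1}e^{-\Lambda/2}\ge2\rho^{-1}e^{-\Lambda}=1/\omega.$$

We have $\Phi(-u-v)\le e^{-uv}\Phi(-u)$ for $v\ge0$, and $u\sqrt s/\sigma\ge1/(5L^\zeta)$. Hence

$$\frac yx\le\frac1{q_2}\sum_kkq_k\exp\Bigl(-\frac{k^\zeta-2^\zeta}{5L^\zeta}\Bigr)=O(\mu(L)).$$

Mixing with the zero strategy reduces $x$ to $1/\omega$ and leaves this ratio unchanged.

*Lower bound.* Take any strategy with $x\ge1/\omega$. If $L=2$, use $y\ge2/\omega$. If $\sum_{k>L}q_kx_k\ge1/(2\omega)$, then $y\ge L/(2\omega)$, which suffices. Otherwise some $k_0\le L$ has $x_{k_0}\ge1/(2\omega)$.

Tilt the law of the stopped history given $K=k_0$ by the density $\rho^{-\tau}/x_{k_0}$. Write $\widetilde{\mathbb E}$ for the tilted expectation. The relative entropy of the tilt is

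$$\mathcal D=\log(1/x_{k_0})-\gamma\widetilde{\mathbb E}\tau\ge0.$$

Thus $\mathcal D+\gamma(\widetilde{\mathbb E}\tau-1)\le\Lambda$. It follows that $\mathcal D\le\Lambda$ and $\widetilde{\mathbb E}\tau\le1+\Lambda/\gamma$.

Let $N_\tau=\sum_{a\le\tau}(Y_a-k_0^\zeta)/\sigma$. For every real $v$, the variable $\exp(vN_\tau-v^2\tau/2)\mathbf 1_{\tau<\infty}$ has mean at most one given $K=k_0$. Jensen's inequality gives $v\widetilde{\mathbb E}N_\tau-v^2\widetilde{\mathbb E}\tau/2\le\mathcal D$. Optimizing over $v$,

$$|\widetilde{\mathbb E}N_\tau|\le\sqrt{2\Lambda(1+\Lambda/\gamma)}.$$

For $k\le L$, put $\Delta=(k^\zeta-k_0^\zeta)/\sigma$. Then $\Delta^2\le1/(\Lambda(1+\Lambda/\gamma))$. The Gaussian likelihood ratio and Jensen's inequality give

$$\frac{x_k}{x_{k_0}}=\widetilde{\mathbb E}\exp\bigl(\Delta N_\tau-\Delta^2\tau/2\bigr)\ge\exp\Bigl(-\sqrt2-\frac1{2\Lambda}\Bigr)\ge e^{-2}.$$

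Therefore $y\ge\frac{e^{-2}}{2\omega}\sum_{k\le L}kq_k=\Omega(\mu(L)/\omega)$. $\blacksquare$
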